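\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage[colorlinks=true,breaklinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{{\mathds 1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tf}{\widehat{f}}

\title{A Sharp Form of Chang's Inequality on a Cantor Set of Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang's inequality bounds the level-one Fourier weight of a subset of the Boolean cube in terms of its density. We prove a bound that improves it at all densities between $1/16$ and $1/2$, and that is best possible on an explicit set of densities of Hausdorff dimension $0.2757\ldots$, where lexicographic segments are extremal. This establishes part of a conjecture of Ky and Dang, and solves the minimum average distance problem at infinitely many dyadic densities.
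\end{abstract}

\section{The inequality}

For $f:\{\pm1\}^n\to\R$, write
\[
\tf(i)=\Exp_x f(x)x_i \qquad\text{and}\qquad W(f)=\sum_{i=1}^n \tf(i)^2 \, .
\]
Let $\|x\|$ be the distance from a real number $x$ to the nearest integer, and let
\[
\Lambda(\alpha)=\sum_{j\ge0}4^{-j}\,\|2^j\alpha\|^2 \, .
\]
If $f$ is the indicator of the first $2^n\alpha$ points in lexicographic order, then $|\tf(i)|=2^{1-i}\|2^{i-1}\alpha\|$, so $W(f)=\Lambda(\alpha)$.

Chang's inequality~\cite{talagrand,chang}, in the form proved by Impagliazzo, Moore and Russell~\cite{imr}, says that $W(\one_A)\le2\alpha^2\ln(1/\alpha)$ for every set $A$ of density $\alpha$. Yu~\cite{yu} found the best bound for all sufficiently small $\alpha$, where it is approached by Hamming balls. The best bound is $\Lambda(\alpha)$ at $\alpha=1/2$~\cite{as}, $1/4$~\cite{fwy} and $1/8$~\cite{fh}. Ky and Dang~\cite{kd} gave a computer-assisted proof of the same at $1/3$, $1/5$, $1/9$ and $1/17$, with asymptotic expansions nearby. They conjecture that $\Lambda(\alpha)$ is the best bound whenever the binary expansion of $\alpha$ avoids $0000$, $1111$, $00010$ and $11101$, and they show that the set of densities where it is the best bound has Hausdorff dimension at most $0.7841\ldots$. To our knowledge, no positive lower bound on this dimension was known.

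Let $C$ be the smallest closed set that contains $3/16$ and is mapped into itself by
\[
\omega_1(x)=\frac{1-x}{4} \qquad\text{and}\qquad \omega_2(x)=\frac{11+x}{64} \, .
\]
It contains the dyadic numbers $3/16,13/64,51/256,\ldots$, as well as every number whose binary expansion is an infinite concatenation of the words $0011$ and $001011$. Apart from countably many points it is a self-similar Cantor set, whose dimension $d=0.2757\ldots$ solves $4^{-d}+64^{-d}=1$.

Define a continuous function $P$ on $[0,1/4]$ as follows. It equals $\Lambda(\alpha)$ on $C\cup\{0,1/4\}$, it equals $\alpha/2-1/64$ at $1/10$ and at $5/32$, and it is linear on each gap between these points. For $1/4\le\alpha\le1/2$, put $P(\alpha)=P(1/2-\alpha)+\alpha-1/4$.

\begin{theorem}
\label{thm:main}
If $A\subseteq\{\pm1\}^n$ has density $\alpha\le1/2$, then
\[
W(\one_A)\le P(\alpha) \, .
\]
Moreover, $P=\Lambda$ on $C\cup(\frac12-C)\cup\{\frac18,\frac14,\frac38,\frac12\}$, and $P\le\Lambda+1/320$ on $[\frac1{10},\frac25]$.
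\end{theorem}

\noindent
Since $\Lambda$ is continuous, no continuous bound can be smaller than $P$ at a point where $P=\Lambda$. On $[1/16,1/2]$ we have $P(\alpha)<2\alpha^2\ln(1/\alpha)$. For very small $\alpha$ the earlier bounds are better.

To make an induction possible, we prove a statement about integer-valued functions. Put $B(x)=\|x\|(1-\|x\|)$ and $V=B-\Lambda$. The definition of $\Lambda$ gives
\begin{equation}
\label{eq:V}
4V(x)=B(2x)+V(2x) \, , \qquad\text{and so}\qquad \Lambda(\alpha)=\frac\alpha2-\frac{V(2\alpha)}4 \quad (0\le\alpha\le1/2) \, .
\end{equation}
In the same way, define $u$ on $[0,1]$ by $P(\alpha)=\alpha/2-u(2\alpha)/4$. Then $u(p)=u(1-p)$, and we extend $u$ to have period $1$. Let
\[
\Psi(x)=\frac{B(2x)+u(2x)}{4} \, .
\]
Call $h$ \emph{antisymmetric} if $h(-x)=-h(x)$. For such $h$, let $R(h)=\Exp h^2-W(h)$ be its squared distance from the linear functions.

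\begin{lemma}
\label{lem:parity}
If $h:\{\pm1\}^n\to\Z$ is antisymmetric, then
\begin{align}
R(h)&\ge u\big(\Pr[h\text{ is odd}]\big) \, , \label{eq:parity}\\
R(h)&\ge\Psi\big(\widehat h(i)\big)\quad\text{for every $i$} \, . \label{eq:coeff}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in~\cite{fkn}, any $F:\{\pm1\}^n\to\Z$ has an antisymmetric lift $h(x_0,x)=x_0F(x_0x)$, with
\begin{equation}
\label{eq:lift}
\widehat h(0)=\Exp F \, ,\qquad R(h)=\Var F-W(F) \, ,\qquad \Pr[h\text{ is odd}]=\Pr[F\text{ is odd}] \, .
\end{equation}
For $F=\one_A$, inequality~\eqref{eq:coeff} reads $W(\one_A)\le\alpha-\alpha^2-\Psi(\alpha)=P(\alpha)$. Next, $P(\alpha)-\Lambda(\alpha)=(V-u)(2\alpha)/4$. The function $V-u$ is symmetric about $1/2$, vanishes on $2C\cup\{0,\frac14,\frac12\}$, and is at most $1/80$ on $[\frac15,\frac12]$ by Lemma~\ref{lem:polygon}(a) below.
\end{proof}

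The next three sections prove Lemma~\ref{lem:parity}. The numerical inequalities in them can be checked with a pocket calculator.

\section{The polygon}

Put $\beta=11/63$, $\theta_0=25/63$ and $\theta_1=26/63$. The set $C$ is the union of $\omega_2(C)$, $\{3/16\}$ and $\omega_1(C)$, in that order from left to right. Its least element is $\beta$, and the least and greatest elements of $2\omega_1(C)$ are $\theta_0$ and $\theta_1$. On $[2\beta,1/2]$, the function $u$ interpolates $V$ linearly between the points of $2C\cup\{1/2\}$, which we call \emph{nodes}. Define
\[
Q(\theta)=
\begin{cases}
(\theta/\theta_0)\,Q(\theta_0) & 0\le\theta<\theta_0 \, ,\\
4\theta^2+\theta-u(\theta) & \theta_0\le\theta\le\theta_1 \, ,\\
(\theta/\theta_1)^2\,Q(\theta_1) & \theta>\theta_1 \, .
\end{cases}
\]
All of these functions are locally Lipschitz, and bounds on derivatives are meant almost everywhere.

\begin{lemma}
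\label{lem:polygon}
\begin{enumerate}
\item[(a)] The function $u$ is $1$-Lipschitz. It equals $5p/16$ on $[0,\frac15]$ and $1/16$ on $[\frac15,\frac5{16}]$. It then rises with slope less than $1/4$ to its maximum $\rho=u(2\beta)<0.07134$, and is nonincreasing on $[2\beta,\frac12]$, with $u(3/8)=1/16$ and slope $-0.6264\ldots$ on $[\theta_1,\frac12]$. On $[\frac15,\frac12]$ we have $V-u\le1/80$.
\item[(b)] We have $B+u>4\rho$ on $[2\beta,0.437]$, and $B+u\ge1/4$ on $[\frac14,\frac12]$.
\item[(c)] If $0\le s\le1$ and $0\le t\le3/8$, then
\[
\max\big\{\,s+u(s),\ \max(s,t)+\Psi(t)\,\big\}-t^2\ \ge\ 4u\Big(\frac{1-s}2\Big) \, .
\]
\item[(d)] If $0\le\theta\le0.531$, then
\[
256\,u\Big(\frac38-\frac\theta{16}\Big)\le16+8\theta-Q(\theta) \, ,\quad
Q(\theta)\ge6.1\,\theta\max(\theta,\theta_0) \, ,\quad
0\le Q'(\theta)\le4.9+3\theta \, .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:V}, $V(x)=\sum_{j\ge1}4^{-j}B(2^jx)$. Thus $V$ is even, has period $1/2$, is $1$-Lipschitz, and satisfies
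\begin{align}
V(x)&=\tfrac38\|2x\|-\tfrac12\|2x\|^2+\tfrac1{16}V(4x) \, , \label{eq:two}\\
256\,V\big(\tfrac38-\tfrac\theta{16}\big)&=16+7\theta-4\theta^2+V(\theta) \qquad (0\le\theta\le1) \, . \label{eq:four}
\end{align}
By~\eqref{eq:two}, $V\le\frac9{128}\cdot\frac{16}{15}=\frac3{40}$. Also by~\eqref{eq:two}, $V$ is nondecreasing on $[0,\frac18]$, hence nonincreasing on $[\frac38,\frac12]$. By~\eqref{eq:four}, it is nonincreasing on $[\frac{11}{32},\frac38]$. The numbers $63\|2^j\beta\|$ cycle through $11,22,19,25,13,26$, and summing the series gives, to six places,
\[
V(\beta)=0.074650 \, ,\quad V(2\beta)=0.071337 \, ,\quad V(\theta_0)=0.059509 \, ,\quad V(\theta_1)=0.054692 \, .
\]

(a) Only the last assertion remains. On $[\frac15,\frac38]$ we have $V-u\le\frac3{40}-\frac1{16}$, and on $[\frac38,\theta_1]$ we have $V-u\le\frac1{16}-V(\theta_1)$. At a point $\frac12-x\ge\theta_1$, \eqref{eq:two} gives $V-u\le0.124x-2x^2+\frac3{640}<0.007$.

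(b) On $[2\beta,\frac38]$ and on $[\frac38,\theta_1]$, evaluating $B$ at the left endpoint and $u$ at the right gives $B+u>0.289$. On $[\theta_1,\frac12]$ the sum is concave. It exceeds $0.2854>4\rho$ at $0.437$ and equals $1/4$ at $1/2$. On $[\frac14,2\beta]$ it is at least $\frac3{16}+\frac1{16}$.

(c) The left side is nondecreasing in $s$, and the right side is largest at $s=19/63$, so assume $s\le19/63$. Put $p=(1-s)/2$ and
\[
\Gamma(s)=4u(p)-s \, ,\qquad \gamma(t)=\Psi(t)-t^2=\frac t2-2t^2+\frac{u(2t)}4 \, .
\]
By (a), $\gamma'\ge-1$ on $[0,\frac38]$ and $\gamma'\le0$ on $[\beta,\frac38]$. On $[0,\frac1{10}]$ we have $\gamma(t)=\frac{21}{32}t-2t^2\ge0.45\,t$. On $[\frac1{10},\beta]$ we have $\gamma\ge\gamma(\beta)=0.04416\ldots$, because $\gamma$ exceeds $0.0449$ at $\frac1{10}$ and $\frac5{32}$ and is concave on each side of $\frac5{32}$.

We claim that $\Gamma\le\gamma$. For $s\le\beta$ this follows from the bounds above, since $\Gamma(s)=s\gamma(\beta)/\beta\le0.253\,s$. For $s\ge\beta$, let $X=C\cup\{\frac14\}\cup(\frac12-C)$. Then $\gamma$ is concave on the gaps of $X$, and $\gamma(s)=4V(p)-s$ on $X$. The point $p$ is a node exactly when $s\in C\cup\{\frac14\}\cup(\frac12-\omega_1\omega_1(C))$, which is a subset of $X$. So $\Gamma$ is linear on the gaps of $X$, and it suffices to check $u(p)\le V(p)$ at the other points of $X$ in our range. These have $p=\frac38-\frac\theta{16}$ with $2\beta\le\theta\le\frac38$. There $V(\theta)\ge V(\theta_0)$, so by~\eqref{eq:four}
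\[
\frac{256V(p)-16}{\theta}=7-4\theta+\frac{V(\theta)}\theta\ \ge\ 7-4\theta_0+\frac{V(\theta_0)}{\theta_0}=\frac{256u(p)-16}\theta \, .
\]
This proves the claim. It follows that $\Gamma(s)\le\gamma(\max(s,\beta))$, and that $\Gamma(s)\le0.253\,m$ where $m=\min(s,\beta)$.

If $t\ge s$, then $t+\gamma(t)\ge s+\gamma(s)\ge s+\Gamma(s)$. If $\frac1{10}\le t<s$, then $\gamma(t)\ge\gamma(\max(s,\beta))\ge\Gamma(s)$. If $t<\frac1{10}$, then
\[
\max\{u(s)-t^2,\gamma(t)\}\ge\max\{\tfrac5{16}m-t^2,\ 4.5\,t^2\}\ge\tfrac{4.5}{5.5}\cdot\tfrac5{16}m\ge\Gamma(s) \, .
\]
Each case gives (c).

(d) By~\eqref{eq:four}, the first inequality is an equality on $\{0\}\cup2\omega_1(C)$. On the gaps of this set the left side is linear and the right side is concave. Beyond $\theta_1$ the left side decreases, while the right side increases because $Q(\theta)=(6.1019\ldots)\,\theta^2$. On $[\theta_0,\theta_1]$ we have $u(\theta)\le\theta/2-\theta^2+\frac3{160}$, by~\eqref{eq:V} at the nodes and by concavity between them. Hence $Q(\theta)\ge5\theta^2+\theta/2-\frac3{160}\ge6.1\,\theta^2$ there, which gives the second inequality everywhere. Finally, on the three pieces $Q'$ is nonnegative and at most $2.6$, $8\theta+2$ and $12.21\,\theta$ respectively.
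\end{proof}

\section{The induction}

Let $h$ be antisymmetric and integer-valued, with linear part $L=\sum_ib_ix_i$. We have two ways to bound $R(h)$. The first is to split on a coordinate, as in Yu's inductive bounds~\cite{yu}. Write $h=(G_i+x_iH_i)/2$, where $G_i$ and $H_i$ do not depend on $x_i$. These functions are integer-valued and congruent modulo $2$. Also $G_i$ is antisymmetric with coefficients $2b_j$ for $j\ne i$, the mean of $H_i$ is $2b_i$, and
\begin{equation}
\label{eq:split}
4R(h)=\Var H_i+R(G_i) \, .
\end{equation}

The second adapts the two-frequency argument of Fang and Huang~\cite{fh}, which Ky~\cite{ky} applied to ternary functions. With $w=1-\cos2\pi x$, the function $\|x\|^2=\pi^{-2}\arcsin^2\sqrt{w/2}$ is a power series in $w$ with nonnegative coefficients and no constant term. So $\|x\|^2/w$ is convex in $w$, and its tangent at $w=3/2$ gives
\[
\|x\|^2\ge\tfrac2{27}-c_1\cos2\pi x+c_2\cos4\pi x \, ,
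\]
where $c_2=\frac2{9\sqrt3\,\pi}-\frac2{81}=0.01614\ldots$ and $c_1=\frac2{27}+c_2=0.09022\ldots$. Therefore
\begin{equation}
\label{eq:cos}
R(h)\ge\Exp\|L\|^2\ge\tfrac2{27}-c_1\Pi_1+c_2\Pi_2 \, ,\qquad\text{where}\quad \Pi_k=\prod_i\cos2\pi kb_i \, .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
The case $n=0$ is trivial, so assume the lemma for fewer than $n$ variables. Let $t_i=\|2b_i\|$. After an integer shift and possibly a change of sign, $H_i$ becomes a function $H$ with mean $t_i$. Every integer $k$ satisfies $k(k-1)\ge|k-\one_{k\text{ odd}}|$, so
\[
\Var H_i=B(t_i)+\Exp H(H-1)\ge B(t_i)+\big|\Pr[H\text{ is odd}]-t_i\big| \, .
\]
By induction $R(G_i)\ge u(\Pr[H\text{ is odd}])$. Since $u$ is $1$-Lipschitz, \eqref{eq:split} gives $4R(h)\ge B(t_i)+u(t_i)$, which is~\eqref{eq:coeff}.

To prove~\eqref{eq:parity}, subtract integer multiples of the $x_i$ and change their signs so that $0\le b_i\le1/2$. This preserves $R=R(h)$ and $s=|\Exp(-1)^h|$. Put $p=(1-s)/2$, and suppose for a contradiction that
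\[
R<u(p)\le\rho \, .
\]
By~\eqref{eq:coeff} and Lemma~\ref{lem:polygon}(b), each $b_i$ is either \emph{small} ($b_i<\beta$), \emph{large} ($b_i>\frac12-\beta$), or \emph{medium} ($|b_i-\frac14|<0.0315$).

\medskip\noindent
\emph{Case 1: two coefficients, say $b_1$ and $b_2$, are large.}
For $i=1,2$, let $q_i=\Pr[H_i\text{ is even}]$. Flipping $x_i$ changes the parity of $h$ with probability at most $2p$, so $q_i\ge s$. Since $\Exp(1-H_i)=t_i$, we have $\Var H_i\ge\max(q_i,t_i)-t_i^2$. Applying~\eqref{eq:parity} to $G_i$ gives
\[
4R\ge q_i+u(q_i)-t_i^2\ge s+u(s)-t_i^2 \qquad (i=1,2) \, .
\]
Applying~\eqref{eq:coeff} to $G_1$ gives $4R\ge\max(s,t_1)-t_1^2+\Psi(t_2)$, and likewise with the indices exchanged. By averaging these two bounds, at least one $i\in\{1,2\}$ has
\[
4R\ge\max(s,t_i)+\Psi(t_i)-t_i^2 \, .
\]
Now Lemma~\ref{lem:polygon}(c) gives $R\ge u(p)$, a contradiction.

\medskip\noindent
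\emph{Case 2: no coefficient is medium, and at most one is large.}
For $0\le t\le2\beta$ we have $|\cos2\pi t|\le\sqrt{\cos\pi t}$. Indeed, the left side is at most $\cos\pi t$ if $t\le1/3$, and otherwise it is at most $0.59<\sqrt{0.45}$. Hence $|\Pi_2|\le|\Pi_1|^{1/2}$. If one coefficient is large then $\Pi_1\le0$, and~\eqref{eq:cos} gives $R\ge\frac2{27}-c_2^2/(4c_1)>\rho$.

So all the coefficients are small. With $v=W(h)$, we then have $0<\Pi_1\le e^{-2\pi^2v}$ and $v+R=\Exp h^2\ge p$. If $R\ge1/16$, then $p>5/16$ and $v>p-u(p)\ge1/4$. Thus $\Pi_1<0.0072$, and~\eqref{eq:cos} gives $R>0.072>\rho$.

If $R<1/16$, then every $t_i<1/4$ by Lemma~\ref{lem:polygon}(b), so $\Pi_2\ge0$. Now~\eqref{eq:cos} gives $\Pi_1>0.128$, so $v<0.105$. The inequality $2|x|-1\le\frac{27}{16}x^4$ implies $\|x\|^2\ge x^2-\frac{27}{16}x^4$. Since $\Exp L^4\le3v^2$, we get $R\ge v-\frac{81}{16}v^2\ge\frac5{11}v$. Hence $R\ge\frac5{16}(v+R)\ge u(p)$, again a contradiction.

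\medskip\noindent
\emph{Case 3: some coefficient, say $b_1$, is medium.}
Then $R\ge\Psi(b_1)\ge1/16$, so $\frac5{16}<p<\frac38$. By~\eqref{eq:split},
\[
R(G_1)<4\rho-B(0.437)<0.0394 \, .
\]
Apply~\eqref{eq:coeff} and Lemma~\ref{lem:polygon}(b) to $G_1$. We find that $b_i=k_i/4+\delta_i$ with $k_i\in\{0,1,2\}$ and $|\delta_i|<1/16$. For $i=1$ this holds with $k_1=1$ and $|\delta_1|<0.0315$. Thus $\Pi_2\ge0$ when we apply~\eqref{eq:cos} to $G_1$, and
\[
\prod_{i\ge2}(-1)^{k_i}\cos4\pi\delta_i>0.384 \, .
\]
So $\sum_{i\ge2}k_i$ is even, and $v'=4\sum_{i\ge2}\delta_i^2$ is less than $0.05$. The function $G'=G_1-\frac12\sum_{i\ge2}k_ix_i$ is integer-valued, and its linear part $L'$ has variance $v'$. H\"older's inequality gives $v'=\Exp G'L'\le(\Exp G'^2)^{5/6}(15v'^3)^{1/6}$, that is,
\[
v'\le15^{1/3}(v'+0.0394)^{5/3} \, .
\]
This fails at $0.027$ and at $0.05$, and by convexity it fails in between. Therefore
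\begin{equation}
\label{eq:close}
v'<0.027 \qquad\text{and}\qquad \sum_i\delta_i^2<0.00775 \, .
\end{equation}

Let $L_0=\frac14\sum_ik_ix_i$. Since $\sum_ik_i$ is odd, $L_0$ is always at distance $1/4$ from an integer, which we call $h_0$. Put $g=h-h_0$. Then
\begin{equation}
\label{eq:frame}
R+\sum_i\delta_i^2=\Exp(h-L_0)^2\ge\frac1{16}+\frac12\Exp|g| \, ,\qquad\text{so}\qquad 16\Exp|g|<0.531 \, .
\end{equation}
The quantity $\Exp(-1)^{h_0}=\sqrt2\,\Exp\cos\pi L_0=\sqrt2\prod_i\cos(\pi k_i/4)$ is $0$ or a power of $1/2$. It is within $0.067$ of $\Exp(-1)^h=\pm s$, and $\frac14<s<\frac38$. So it equals $1/4$ and $\Exp(-1)^h=s$. Exactly five of the $k_i$, say the first five, equal $1$, and the others vanish. The next section rules out this configuration, and so completes the induction.
\end{proof}

\section{The ball}

Write $x=(z,y)$ with $z\in\{\pm1\}^5$, and let $\chi=z_1\cdots z_5$. In the remaining configuration,
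\[
h_0=\tfrac14(z_1+\cdots+z_5-\chi) \, ,\qquad h-L_0=g-\tfrac14\chi \, ,\qquad \widehat g(i)=\delta_i \, .
\]
Thus $h_0$ is $1$ on a Hamming ball of radius one in $\{\pm1\}^5$ and $-1$ on the opposite ball. This ball has density $3/16$ and the same weight as the lexicographic segment. The tie persists if we remove a lexicographic part of the subcube above one of its outer points, so our estimates here must be exact. Ties of this kind also appear in~\cite{kd}.

For a linear form $Y$ in $y$, let $T_Y(\tau)=\Exp(Y-\tau)_+$. Every set $D$ of density $m$ satisfies
\begin{equation}
\label{eq:hinge}
\Exp\one_DY\le\tau m+T_Y(\tau) \, .
\end{equation}
The induction hypothesis controls these tails.

\begin{lemma}
\label{lem:tails}
Assume~\eqref{eq:parity} for fewer than $n$ variables. If $D\subseteq\{\pm1\}^{n-5}$ has density $m$ and $Y$ is a linear form, then
\[
2\Exp\one_DY-\Exp Y^2+4\sum_{k\ge1}T_Y(k)\le m-m^2-u(m) \, .
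\]
\end{lemma}

\begin{proof}
Let $Z=\operatorname{sgn}(Y)\lfloor|Y|\rfloor$ and $F=\one_D+Z$, so that $\Exp F=m$. Consider a pair $\{y,-y\}$ with $Z(y)=d\ge1$, and let $a=\one_D(y)$ and $a'=\one_D(-y)$. The sum of $F^2$ over the pair is $a+a'+2d^2+2d(a-a')$. The number of odd values of $F$ on the pair is $a+a'$ if $a\ne a'$, and differs from $a+a'$ by at most $2$ otherwise. Hence
\[
\Exp F^2+\big|\Pr[F\text{ is odd}]-m\big|\le m+\Exp(Z^2+|Z|) \, .
\]
By~\eqref{eq:parity}, \eqref{eq:lift} and the Lipschitz property of $u$,
\[
2\Exp FY-\Exp Y^2\le W(F)\le m-m^2-u(m)+\Exp(Z^2+|Z|) \, .
\]
It remains to note that $2ZY-Z^2-|Z|=2\sum_{k\ge1}(|Y|-k)_+$ and that $Y$ is symmetric.
\end{proof}

\begin{lemma}
Under the induction hypothesis, the configuration reached in Case 3 is impossible.
\end{lemma}

\begin{proof}
Cut $g$ into \emph{pieces} $D=\{y:g(z,y)\ge k\}$, one for each $z\in\{\pm1\}^5$ and each $k\ge1$. A piece has a mass $m=\Pr[y\in D]$, a cost $c=32k-16-8\chi(z)$, and a sign $\epsilon=(-1)^{h_0(z)+k}$. Each of the costs $8,24,40,\ldots$ occurs sixteen times. Put
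\[
\theta=6-16p \, ,\qquad \Theta=16(\delta_1,\ldots,\delta_5) \, ,\qquad Y=16\sum_{i>5}\delta_ix_i \, ,\qquad \sigma^2=\Exp Y^2 \, .
\]
Since $g$ is antisymmetric, summing over the pieces gives
\[
\theta=\sum\epsilon m \, ,\qquad \Theta=\sum mz \, ,\qquad \sigma^2=\sum\Exp\one_DY \, ,\qquad 256R=16+\sum cm-|\Theta|^2-\sigma^2 \, .
\]
By~\eqref{eq:frame}, the total mass $16\Exp|g|$ is less than $0.531$. The same bound therefore holds for $\theta$ and for the absolute value of each coefficient of $Y$. By~\eqref{eq:close}, $\sigma^2<1.728$. By Lemma~\ref{lem:polygon}(d), the assumption $R<u(p)$ implies
\begin{equation}
\label{eq:violate}
|\Theta|^2+\sigma^2>Q(\theta)+\sum(c-8\epsilon)m \, .
\end{equation}

\medskip\noindent
\emph{Reduction to six pieces.}
Six of the pieces of cost $8$ have $\epsilon=1$: the one with $z=(1,\ldots,1)$, and the five where $z$ has a single $+1$. Call these the \emph{main} pieces. Order them as $D_1,\ldots,D_6$, with masses $m_1\ge\cdots\ge m_6$ adding up to $M$. Let $N=\sum_j\one_{D_j}$, and let $\Theta_0$ be their contribution to $\Theta$. The five vectors have inner product $1$ with each other and $-3$ with $(1,\ldots,1)$, so
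\begin{equation}
\label{eq:gram}
|\Theta_0|^2\le M^2+4\sum_jm_j^2-8m_6(M-m_6) \, .
\end{equation}

Let $\mu$ be the total mass of the other ten pieces of cost $8$, and $\mu'$ that of the pieces of higher cost. Distinct vectors with $\chi=1$ have inner product at most $1$, so
\[
|\Theta|^2\le|\Theta_0|^2+(2M+5\mu)\mu+5.31\mu' \, .
\]
By Lemma~\ref{lem:polygon}(d), $Q(M)-Q(\theta)$ is at most $4.9+3M$ times the total mass of the pieces with $\epsilon=-1$. So~\eqref{eq:violate} gives $|\Theta_0|^2+\sigma^2>Q(M)+\sum2\tau m$, summed over the pieces that are not main. Here we may take $\tau=4.2$ for the ten pieces of cost $8$, since $16-4.9-5(M+\mu)>8.4$, and $\tau=c/2-6.7$ for the rest. Write $\sigma^2=2\sum\Exp\one_DY-\sigma^2$ and apply~\eqref{eq:hinge} to these pieces. We obtain
\begin{equation}
\label{eq:six}
|\Theta_0|^2+2\Exp NY-\sigma^2+J>Q(M) \, ,\qquad J=20\,T_Y(4.2)+32\sum_{j\ge0}T_Y(5.3+8j) \, .
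\end{equation}
From $x_+\le e^{\lambda x-1}/\lambda$ and $\Exp e^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ we get $T_Y(\tau)\le\frac{\sigma^2}{e\tau}e^{-\tau^2/2\sigma^2}$. Hence
\begin{equation}
\label{eq:J}
J\le0.012\,\sigma^2 \, ,\qquad\text{and}\qquad J<10^{-4}\ \text{ if }\sigma\le0.9 \, .
\end{equation}
Write $\Exp NY=\sigma\Omega$, with $\Omega=0$ if $\sigma=0$. We refute~\eqref{eq:six} in two cases.

\medskip\noindent
\emph{Suppose that $m_1\le4M/5$.}
Eaton's comparison inequality~\cite{eaton} says that $\Exp(Y/\sigma-a)_+^3\le\Exp(\xi-a)_+^3$ for $a\ge0$, where $\xi$ is a standard Gaussian. At $a=0.4$ the right side is $0.3599\ldots$. Also
\[
\Exp N^{3/2}\le\sum_j\big(j^{3/2}-(j-1)^{3/2}\big)m_j=:\kappa M \, .
\]
Since $0.36/\theta_0<0.969^3$, H\"older's inequality gives
\[
\Omega\le0.4M+0.36^{1/3}(\kappa M)^{2/3}\le\sqrt{M\max(M,\theta_0)}\,\big(0.4+0.969\,\kappa^{2/3}\big) \, .
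\]
By~\eqref{eq:J}, the left side of~\eqref{eq:six} is at most $|\Theta_0|^2+2\sigma\Omega-0.988\,\sigma^2$. This is nonpositive if $M=0$. Otherwise it is at most $M\max(M,\theta_0)$ times
\begin{equation}
\label{eq:table}
\frac{|\Theta_0|^2}{M^2}+\frac{(0.4+0.969\,\kappa^{2/3})^2}{0.988} \, .
\end{equation}
Since $\kappa\ge1$, this is a convex function of the vector $(m_j/M)$, which lies in a polytope with ten vertices. For each $k=2,\ldots,6$, two of these vertices have $k$ nonzero entries. Using~\eqref{eq:gram}, the values of~\eqref{eq:table} there are at most the following.
\[
\begin{array}{l|ccccc}
k & 2&3&4&5&6\\ \hline
k\text{ equal entries} & 5.66&5.61&5.81&6.09&5.29\\
4/5\text{ and }k-1\text{ equal entries} & 5.92&5.94&6.00&6.07&5.82
\end{array}
\]
All are below $6.1$, so~\eqref{eq:six} contradicts Lemma~\ref{lem:polygon}(d).

\medskip\noindent
\emph{Suppose that $m_1>4M/5$.}
Let $r=M-m_1<M/5$. We claim that every linear form $Y'$ in $y$ satisfies
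\begin{equation}
\label{eq:corner}
|\Theta_0|^2+2\Exp NY'-\Exp Y'^2+0.1\,T_{Y'}(1)\le Q(M) \, .
\end{equation}
Apply Lemma~\ref{lem:tails} to $D_1$, and~\eqref{eq:hinge} to $D_2,D_4,D_5,D_6$ with $\tau=1,2,2,3$. For $D_3$, average the cases $\tau=1$ and $\tau=3$ with weights $0.95$ and $0.05$. The tails in Lemma~\ref{lem:tails} absorb all the terms $T_{Y'}$, so the left side of~\eqref{eq:corner} is at most
\[
|\Theta_0|^2+m_1-m_1^2-u(m_1)+2m_2+2.2m_3+4m_4+4m_5+6m_6 \, .
\]
For fixed $m_1$ and $r$ this is convex in $m_2\ge\cdots\ge m_6$. So we may assume that the first $k$ of these equal $r/k$ and the others vanish. By~\eqref{eq:gram}, it is then at most $4M^2+M-u(m_1)-r\Delta_k$, where
\[
\Delta_k=1+6M-(3+4/k)r+1.6\,(M-r/5)\one_{k=5}-a_k
\]
and $a_k$ is the mean of the first $k$ of the numbers $2,2.2,4,4,6$. For $k=1,\ldots,5$, the quantity $\Delta_k$ is at least
\[
4.6M-1 \, ,\quad 5M-1.1 \, ,\quad 5.1M-1.74 \, ,\quad 5.2M-2.05 \, ,\quad 6.7M-2.64 \, .
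\]
Each of these is positive at $M=\theta_0$. So the left side of~\eqref{eq:corner} is at most
\[
4M^2+M-u(m_1)+1.4M(\theta_0-M)_+ \, .
\]
We compare this with $Q(M)$ using Lemma~\ref{lem:polygon}(a).
\begin{itemize}
\item If $M\le\theta_0$, then $u(m_1)\ge\min(M/4,u(\theta_0))\ge Mu(\theta_0)/\theta_0$, and $Q(M)=4\theta_0M+M-Mu(\theta_0)/\theta_0$.
\item If $\theta_0\le M\le\theta_1$, then $u(m_1)\ge u(M)$.
\item If $M\ge\theta_1$, then $u(m_1)\ge u(\theta_1)-0.63(M-\theta_1)$. The resulting bound equals $Q$ at $\theta_1$, and its slope $8M+1.63$ is less than $Q'(M)$.
\end{itemize}
This proves~\eqref{eq:corner}.

If $\sigma>0.8$, take $Y'=\Omega Y/\sigma$ to get $|\Theta_0|^2+\Omega^2\le Q(M)$. Then~\eqref{eq:six} gives $J>(\sigma-\Omega)^2$. Cauchy--Schwarz for $D_1$, and H\"older's inequality with $\Exp Y_+^6\le7.5\,\sigma^6$ for the other five main pieces, give
\[
\Omega\le\tfrac12+5\cdot7.5^{1/6}(r/5)^{5/6}<0.783 \, .
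\]
Thus $(\sigma-\Omega)^2$ exceeds $10^{-4}$, and it exceeds $0.012\,\sigma^2$ if $\sigma\ge0.9$. This contradicts~\eqref{eq:J}.

If $\sigma\le0.8$, we use a classical stopping argument, as in~\cite{kahane}. Let $\tau\ge4.2$, and stop when a partial sum of $Y$ first reaches $\tau-1.531$. By the maximal form of Hoeffding's inequality, this happens with probability at most $e^{-(\tau-1.531)^2/1.28}$. At that time the partial sum is at most $\tau-1$, and by Jensen's inequality the sum $Y''$ of the remaining terms has $\Exp(Y''-1)_+\le T_Y(1)$. Hence
\[
T_Y(\tau)\le e^{-(\tau-1.531)^2/1.28}\,T_Y(1) \, ,
\]
which gives $J\le0.08\,T_Y(1)$. Now~\eqref{eq:corner} with $Y'=Y$ contradicts~\eqref{eq:six}.
\end{proof}

\section{Variations}

If $A$ has density $\alpha$, then $A\times\{1\}$ has density $\alpha/2$ and weight $(\alpha^2+W(\one_A))/4$. So Theorem~\ref{thm:main} also gives
\[
W(\one_A)\le4P(\alpha/2)-\alpha^2 \, .
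\]
The right side equals $\Lambda(\alpha)$ on $2C$, for instance at $13/32$ and $2/5$.

The mean Hamming distance between two independent uniform points of $A$ is $n/2-W(\one_A)/(2\alpha^2)$. Ahlswede and Katona~\cite{ak} asked for the sets of a given size that minimize it. Our bounds show that the lexicographic segment is a minimizer whenever $|A|/2^n$ lies in $C$, $\frac12-C$ or $2C$. This covers $3/16$ and $5/16$, and for every $n\ge2$ it covers the size nearest to $2^n/5$.

Theorem~\ref{thm:main} extends to functions with values in $[0,1]$. A function with dyadic values is the average of an indicator over some extra coordinates, and that indicator has the same mean and at least the same weight. The general case, and the case of countably many coordinates, follow from the continuity of $P$. In the setting of~\cite{kd}, the set of densities at which lexicographic segments are extremal therefore has Hausdorff dimension at least $0.2757\ldots$. The full conjecture of~\cite{kd} remains open.

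Finally, a linear change of variables shows that $\sum_S\tf(S)^2\le P(\alpha)$, where $f=\one_A$ has mean $\alpha\le1/2$ and $S$ runs over any linearly independent set of characters. Hence the characters with $|\tf(S)|\ge\eta\alpha>0$ span a subspace of $\F_2^n$ of dimension at most $P(\alpha)/(\eta\alpha)^2$.

\begin{thebibliography}{99}

\bibitem{ak} R. Ahlswede and G. O. H. Katona. Contributions to the geometry of Hamming spaces. \emph{Discrete Math.} 17 (1977), 1--22.

\bibitem{as} I. Alth\"ofer and T. Sillke. An ``average distance'' inequality for large subsets of the cube. \emph{J. Combin. Theory Ser. B} 56 (1992), 296--301.

\bibitem{chang} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113 (2002), 399--419.

\bibitem{eaton} M. L. Eaton. A probability inequality for linear combinations of bounded random variables. \emph{Ann. Statist.} 2 (1974), 609--614.

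\bibitem{fh} Y. Fang and H. Huang. Average pairwise Hamming distance of a subset in a hypercube. arXiv:2610.40486, 2026.

\bibitem{fkn} E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. in Appl. Math.} 29 (2002), 427--437.

\bibitem{fwy} F.-W. Fu, V. K. Wei, and R. W. Yeung. On the minimum average distance of binary codes: linear programming approach. \emph{Discrete Appl. Math.} 111 (2001), 263--281.

\bibitem{imr} R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.} 28 (2014), 173--176.

\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd edition. Cambridge University Press, 1985.

\bibitem{ky} V. K. Ky. Higher-order noise stability on the Boolean cube. arXiv:2612.24787, 2026.

\bibitem{kd} V. K. Ky and A. Dang. Thirty conjectures in Boolean function analysis. arXiv:2612.30196, 2026.

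\bibitem{talagrand} M. Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16 (1996), 243--258.

\bibitem{yu} L. Yu. On average distance, level-1 Fourier weight, and Chang's lemma. arXiv:2504.02593.

\end{thebibliography}

\end{document}
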